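# The Price of Forgetting: Tight Regret Bounds for Sliding-window Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In sliding-window multi-armed bandits (MABs), $n$ arms arrive in a stream, each arm is deleted $W$ steps after it arrives, and the learner makes $B$ pulls per step. Data-retention rules are one motivation for this model. However, a deleted arm can still be visible in the way the learner has sampled the others. We study learners whose state and actions must be independent of an arm from $D<W$ steps after its deletion. We prove that their minimax regret is
$$\Theta\Big(n\cdot\min\Big\{\sqrt{WB/(D+1)},\;B^{2/3}\Big\}\Big),$$
compared with $\Theta(n\sqrt B)$ for unrestricted learners. For streams whose nonzero gaps are at least $\Delta$, we find a threshold near $\Delta=\sqrt{W/((D+1)B)}$. Below it, uniform sampling or periodic restarting is optimal up to a logarithm. A root-logarithmic factor above it, and for every $D\ge1$, a new algorithm forgets exactly and nearly matches the unrestricted regret $n/\Delta$.

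## 1 Introduction

Braverman, Wang, Wang and Zhou [BWWZ26] introduced sliding-window streaming MABs, where only the $W$ most recent arms are valid. Each window position is an *epoch* with a prescribed number of pulls, and regret is measured against the best valid arm. With $B$ pulls per epoch, they obtain regret $O(n\sqrt{WB})$ by storing the window and starting a fresh bandit algorithm in every epoch.

Restarting looks wasteful, because consecutive windows share $W-1$ arms. Indeed, a learner that keeps its samples achieves $O(n\sqrt B)$.

Keeping samples, however, conflicts with the privacy motivation of the model. Suppose that an excellent arm has just expired. While it was valid, a good learner hardly pulled anything else. The sample counts of the surviving arms therefore reveal that the deleted arm was excellent, and so does the burst of exploration that follows. The restarting algorithm has no such leak. This leads to our question:

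> How much regret does it cost to remove the influence of an expired arm along with the arm?

**Forgetful algorithms.** We allow a *grace period* of $D$ epochs. Once it has passed, changing the reward distribution of the expired arm must not change the law of anything the learner stores or does. Both the restarting algorithm and the bucket algorithm for $\varepsilon$-exploration in [BWWZ26] have this property with $D=0$.

### 1.1 Our contributions

Throughout, let
$$\Delta_*=\sqrt{\frac{W}{(D+1)B}},\qquad \Lambda=\lceil 2\ln(4WB)\rceil .$$
Roughly, $\Delta_*$ is the accuracy to which a window can be learned from scratch in $D+1$ epochs.

**Worst-case regret.** We determine the minimax regret up to absolute constants.

> **Result 1** (Informal statement of Theorem 2). The minimax regret with grace period $D$ is $\Theta(n\min\{\Delta_*B,\,B^{2/3}\})$. The lower bound holds even if the learner may keep all its data, and each single pull need only be approximately independent of the expired arms.

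Forgetting thus multiplies the optimal regret by $\Theta(\min\{\sqrt{W/(D+1)},B^{1/6}\})$. For $D=0$, the algorithm of [BWWZ26] is optimal when $B\ge W^3$. For smaller $B$, we improve its bound by a factor of $\sqrt W/B^{1/6}$ with the same privacy guarantee.

**A gap threshold.** Call a stream $\Delta$-separated if, in every epoch, each suboptimal valid arm is at least $\Delta$ worse than the best.

> **Result 2** (Informal statement of Theorems 3 and 4). Let $D\ge1$. If $\Delta\ge10\sqrt\Lambda\,\Delta_*$, a forgetful algorithm has regret $O(n\Lambda/\Delta)$ on $\Delta$-separated streams, and even unrestricted algorithms need $\Omega(n/\Delta)$. If $\Delta\le\Delta_*$, forgetful algorithms need $\Omega(n\min\{\Delta^{-2},\Delta_*B,B^{2/3}\})$.

The transition is abrupt: a constant-factor change in $\Delta$ can change the regret by a power of $W$ (Remark 1).

| Streams | Grace period | Regret per epoch | Remark |
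|---|---|---|---|
| All | $D=0$ | $O(\sqrt{WB})$ | [BWWZ26] |
| All | any $D<W$ | $\Theta(\min\{\Delta_*B,B^{2/3}\})$ | Theorem 2 |
| $\Delta\le\Delta_*$ | any $D<W$ | $\tilde\Theta(\min\{\Delta^{-2},\Delta_*B,B^{2/3}\})$ | Theorem 4(i) |
| $\Delta\ge10\sqrt\Lambda\Delta_*$ | $D\ge1$ | $\tilde\Theta(1/\Delta)$ | Theorem 4(ii) |
| $\Delta\ge\Delta_*$ | $D=0$ | $\tilde\Theta(\min\{\Delta^{-2},W/\Delta\})$ | Theorem 4(iii) |

*Table 1: Regret of forgetful algorithms. The notation $\tilde\Theta$ hides one factor of $\Lambda$.*

**Our techniques.** The lower bound uses a *decoy*, a perfect arm whose grace period has just ended. While the decoy is valid, exploration is expensive, so a low-regret learner knows little when it expires. A forgetful learner must act in the same way on the stream without the decoy. One decoy-free stream can be compared with a different decoy stream at every epoch. On that stream, the learner must always act as if it knew little.

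For the $B^{2/3}$ upper bound, we compare arms within small groups and retire a whole group when its oldest member expires. For Result 2, we repeatedly simulate a learner that starts from nothing, answer its requests from stored rewards where possible, and keep only the rewards that it read. The order in which arms expire ensures that, with high probability, no discarded reward is requested again.

**Additional related work.** Our definition adapts history independence [NT01] and deletion-as-control [CSSV23], which [HSS25] brought to online convex optimization. Immorlica et al. [ILMS24] showed that the choice of retained data can encode deleted data. Schneider and Vodrahalli [SV24] proved that periodic restarting is optimal for full-information learning with bounded recall, and asked about bandit feedback. Their model expires rounds, whereas ours expires arms. Unlearning of individual records has been studied for offline bandits [YWW+26] and reinforcement learning [NA26].

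Regret of order $T^{2/3}$ is known for single-pass streaming MABs [MPK21, Wan23, HYZ25]. There it is caused by limited memory, which our lower bound does not assume. Our algorithms build on MOSS [AB09], optimism for sleeping arms [KNS10], and successive elimination [EMM06]. Serving a bandit algorithm from stored rewards appears in [BST+22], and exact unlearning by coupling with a fresh run appears in [UMR+21].

## 2 Problem Definition and Preliminaries

Fix integers $W\ge2$, $n\ge2W$, $B\ge1$ and $0\le D\le W-1$, all known to the algorithm. Asymptotic notation hides only absolute constants.

**Definition 1** (Epoch-wise regret with equal budgets). A stream consists of arms $1,\dots,n$, fixed in advance. Arm $i$ gives independent rewards from a distribution on $[0,1]$ with mean $\mu_i$. In epoch $t\in\{W,\dots,n\}$, the algorithm makes exactly $B$ pulls among the valid arms $V_t=\{t-W+1,\dots,t\}$. A pull of arm $i$ costs its *gap*
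$$\gamma_t(i)=\mu^*_t-\mu_i,\qquad\text{where }\mu_t^*=\max_{j\in V_t}\mu_j.$$
The regret $R_T$ is the total cost of the $T=(n-W+1)B$ pulls. The stream is *$\Delta$-separated* if every gap is either $0$ or at least $\Delta$.

Like the regret algorithm of [BWWZ26], our algorithms store the $W$ valid arms and no expired ones. Stored statistics are not charged.

**Definition 2** (Forgetful algorithms). Two streams are *$t$-equivalent* if they give the same distribution to every arm $i>t-W-D$. The following conditions range over all epochs $t$ and all pairs of $t$-equivalent streams.

- An algorithm is *strongly $D$-forgetful* if the joint law of its memory contents, pulls and rewards, from the first pull of epoch $t$ onwards, is the same on both streams.
- It is *weakly $(D,\delta)$-forgetful* if, for each $k\le B$, the two laws of the arm chosen in the $k$-th pull of epoch $t$ are within total variation distance $\delta$.

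The strong notion implies the weak one with $\delta=0$. Our algorithms satisfy the strong notion, and our lower bounds need only the weak one. Standard tools are collected in Appendix A.

## 3 A Lower Bound for Forgetful Algorithms

**Theorem 1.** *Let $0<\Delta\le1/4$.*

*(a) For every weakly $(D,\delta)$-forgetful algorithm, there is a $\Delta$-separated stream on which*
$$\mathbb E R_T\ \ge\ n\cdot\min\left\{\frac1{320\Delta^2},\ \frac{\Delta}{10}\sum_{k=0}^{B-1}\Big(\tfrac18e^{-16\Delta^2(DB+k)/W}-\delta\Big)\right\}.$$

*(b) For every algorithm, forgetful or not, there is a $\Delta$-separated stream on which $\mathbb ER_T=\Omega(n\min\{1/\Delta,\Delta B\})$.*

We use Bernoulli arms with means in $\{\frac12,\frac12+\Delta,1\}$. All such streams are $\Delta$-separated.

**Lemma 3.1.** *Let $\nu$ be a stream and $C$ a set of at least two arms of mean $\frac12$. For $j\in C$, obtain $\nu_j$ from $\nu$ by raising $\mu_j$ to $\frac12+\Delta$. Fix one of the $T$ pulls, let $A$ be the arm it chooses, and let $N$ be the expected number of earlier pulls of arms in $C$ under $\nu$. Then*
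$$\frac1{|C|}\sum_{j\in C}\Pr_{\nu_j}[A\ne j]\ \ge\ \tfrac14e^{-8\Delta^2N/|C|}.$$

*Proof.* Let $q$ be the left side, and let $p$ be the average of $\Pr_\nu[A\ne j]$ over $j\in C$. Then $p\ge1-1/|C|\ge\frac12$. We have $\mathrm{kl}(\frac12,\frac12+\Delta)=-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. Proposition A.2 and joint convexity give $\mathrm{kl}(p,q)\le4\Delta^2N/|C|$. The claim follows from $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. ∎

*Proof of Theorem 1.* Start with all means equal to $\frac12$, and put $h=\lceil W/2\rceil$. For each $u\in\{W,4W,7W,\dots\}$ with $u+W\le n$, define a *segment* with

- modifiable arms in $(u-2W,u]$ and charged epochs in $(u-W,u+W)$;
- test epochs $I=[u,u+h-1]$ and candidate arms $C=[u+h-W,u]$.

There are at least $n/(5W)$ segments. Every candidate is valid throughout $I$, and $|C|\ge\max\{2,W/2\}$. Different segments have disjoint charged epochs. During the charged epochs of a segment, the modifiable arms of earlier segments have expired, and those of later segments have not arrived.

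Fix the segments from left to right. In each, choose the means of the modifiable arms to maximize the expected regret in its charged epochs, and call this maximum $\rho$. Later choices do not affect it. It suffices to bound $\rho$ from below and multiply by $n/(5W)$.

If $\rho>W/(64\Delta^2)$, the segment contributes enough for both parts. So assume $\rho\le W/(64\Delta^2)$. Whenever $N\le2\rho+S$ in Lemma 3.1, we then get
$$\frac1{|C|}\sum_{j\in C}\Pr_{\nu_j}[A\ne j]\ \ge\ \tfrac14e^{-1/2-16\Delta^2S/W}\ \ge\ \tfrac18e^{-16\Delta^2S/W}.\tag{1}$$

*Part (a).* Let $\sigma_j$ be the stream whose only modification in this segment is $\mu_j=\frac12+\Delta$. Fix $t\in I$ and the pull preceded by $k$ pulls of epoch $t$. Let $\nu$ be the stream whose only modification in this segment is a decoy of mean $1$ at position $d=t-W-D$. Note that $u-2W<d<\min C$. If $d<1$, omit the decoy; in that case there are no epochs before $t-D$.

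Under $\nu$, every pull of a candidate before epoch $t-D$ occurs in a charged epoch in which the decoy is valid. Such a pull costs $\frac12$, so by the maximality of $\rho$ there are at most $2\rho$ of them in expectation. Hence (1) holds with $S=DB+k$.

The streams $\nu_j$ and $\sigma_j$ are $t$-equivalent, so
$$\frac1{|C|}\sum_{j\in C}\Pr_{\sigma_j}[A\ne j]\ \ge\ \tfrac18e^{-16\Delta^2(DB+k)/W}-\delta .$$
The streams $\sigma_j$ do not depend on $t$ or $k$. Under $\sigma_j$, every pull in $I$ that misses $j$ costs $\Delta$. Summing over $t$ and $k$ gives
$$\rho\ \ge\ h\Delta\sum_{k=0}^{B-1}\Big(\tfrac18e^{-16\Delta^2(DB+k)/W}-\delta\Big),$$
which proves (a).

*Part (b).* Use a single stream $\nu$, with the decoy at position $u-W$ (omitted if $u=W$). For the pull preceded by $k$ pulls in the epochs of $I$, the same reasoning gives (1) with $S=k$. Averaging the regret over the streams $\nu_j$ gives
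$$\rho\ \ge\ \frac\Delta8\sum_{k=0}^{hB-1}e^{-16\Delta^2k/W}=\Omega\big(W\min\{1/\Delta,\Delta B\}\big).\qquad∎$$

## 4 Minimax Regret with a Grace Period

**Theorem 2.** *There is a strongly $D$-forgetful algorithm with $\mathbb ER_T=O(n\min\{\Delta_*B,B^{2/3}\})$ on every stream. Every weakly $(D,\frac1{16})$-forgetful algorithm has $\mathbb ER_T=\Omega(n\min\{\Delta_*B,B^{2/3}\})$ on some stream.*

For $D=W-1$, the rate is $n\sqrt B$. By Theorem 1(b) with $\Delta=1/(4\sqrt B)$, this is optimal among all algorithms, so longer grace periods do not help.

We need the following routine extension of MOSS.

**Lemma 4.1.** *Consider $K$ arms and $N$ pulls, where each pull has a nonempty set of available arms that is fixed in advance. There is an algorithm, which we call MOSS, whose expected regret against the best available arms is $O(\sqrt{KN})$.*

Restarting MOSS every $D+1$ epochs gives the rate $\Delta_*B$. For the other rate, put $\varepsilon=B^{-1/3}$. We only need the case $\varepsilon W\ge2$. Split the stream into *cohorts* of $g=\lfloor\varepsilon W/2\rfloor$ consecutive arms. A cohort is *present* when all $g$ of its arms are valid.

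> **Algorithm 1: COHORT**
>
> The *audition* of a cohort is a run of MOSS on its arms for $\lceil g/\varepsilon^2\rceil$ pulls. Its *winner* is the arm chosen in a uniformly random one of these pulls. In each epoch:
> 1. Erase the records of all cohorts that are no longer present.
> 2. While pulls remain and some present cohort has an unfinished audition, give the next pull to the oldest such cohort.
> 3. Spend the remaining pulls on a fresh run of MOSS over the winners of the present cohorts. Erase this run when the epoch ends.

A winner is retired as soon as any arm that it competed against expires. Appendix B shows that this early retirement costs only $O(\varepsilon)$ per pull on average.

## 5 A Gap Threshold for Forgetting

### 5.1 An algorithm that forgets by rehearsal

Let $\theta=10\sqrt\Lambda\,\Delta_*$. Let $\Delta_i$ be the smallest positive gap that arm $i$ has in any epoch, or $\infty$ if there is none. Let $\omega_t$ be the largest gap in epoch $t$ that is smaller than $\theta$.

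**Theorem 3.** *For $D\ge1$, there is a strongly $D$-forgetful algorithm that does not know the gaps and satisfies, on every stream,*
$$\mathbb ER_T=O\Big(\sum_{i=1}^n\frac{\Lambda}{\max\{\Delta_i,\theta\}}+B\sum_{t=W}^n\omega_t+\frac nW\Big).$$

If $\theta>1$, always pulling the newest arm meets this bound, so assume $\theta\le1$. Divide the epochs into *phases* of $P=\lfloor(D+1)/2\rfloor$ epochs; the last phase may be shorter. Put $\varepsilon_r=2^{-r}$ and $s_r=\Lambda4^r$, and let $L$ be the largest integer with $2Ws_L\le PB$. Since $(D+1)/3\le P\le(D+1)/2$, we have
$$\theta/5\le\varepsilon_L<\theta/2,\tag{2}$$
and in particular $L\ge0$.

Each valid arm $i$ has a *main list* of rewards, a *cursor* $c_i$, and a *scratch list*. On arrival, the lists are empty and the cursor is zero. All three are deleted when the arm expires. We write $\hat\mu_i(s)$ for the average of the first $s$ entries of the main list.

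> **Algorithm 2: REHEARSE**
>
> In epoch $t$:
> 1. Perform $B$ *rehearsal steps*. In each step, set $A_0=V_t$ and do the following for $r=0,\dots,L$.
>    - If some $i\in A_r$ has $c_i<s_r$, take the smallest such $i$ and increase $c_i$ by one. We say that entry $c_i$ is *read*. If the main list lacks this entry, pull $i$ and append the reward. End the step.
>    - Otherwise, set $A_{r+1}=\{i\in A_r:\hat\mu_i(s_r)\ge\max_{j\in A_r}\hat\mu_j(s_r)-4\varepsilon_r\}$.
> 2. Give each remaining pull of the epoch to a valid arm of largest index, and append the reward to its scratch list. The index of an arm is the minimum, over its two lists, of $\text{average}+\sqrt{\Lambda/\text{length}}$. An empty list gives $+\infty$.
> 3. If the phase ends, truncate each main list to its first $c_i$ entries. Then reset the cursors to zero, and erase the scratch lists and all working memory.

The algorithm is analyzed in Appendix C.

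### 5.2 Nearly tight bounds for separated streams

Let $R^*(\Delta)$ be the minimax expected regret over $\Delta$-separated streams, among strongly $D$-forgetful algorithms that know $\Delta$.

**Theorem 4.** *Let $0<\Delta\le1/4$. In each of the following cases, $\Omega(nG)\le R^*(\Delta)\le O(n\Lambda G)$.*

- *(i) $\Delta\le\Delta_*$, with $G=\min\{\Delta^{-2},\Delta_*B,B^{2/3}\}$.*
- *(ii) $D\ge1$ and $\Delta\ge\theta$, with $G=1/\Delta$.*
- *(iii) $D=0$ and $\Delta\ge\Delta_*$, with $G=\min\{\Delta^{-2},W/\Delta\}$.*

Comparing (ii) with (iii), a single epoch of grace can reduce the regret by a factor of $\Omega(W/\Lambda)$.

**Remark 1.** The factor $\sqrt\Lambda$ in $\theta$ cannot be removed in general. Take $D=1$, $B=W^3$ and $W$ large. At $\Delta=\frac16\Delta_*\sqrt{\ln W}$, Theorem 1(a) gives $R^*(\Delta)=\Omega(nW^{3/2})$. At $\Delta=\theta$, which is larger by only a constant factor, Theorem 3 gives $R^*(\Delta)=O(nW\sqrt{\log W})$.

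## 6 Conclusion and Future Work

Forgetting costs at most a logarithmic factor when a window can be relearned within a positive grace period. It can cost a polynomial factor otherwise. Our results assume equal budgets, while [BWWZ26] also allows arbitrary budget sequences, and a constant-factor characterization for those remains open. We also leave open the exact regret for $D\ge1$ in the narrow range $\Delta_*<\Delta<\theta$.

## References

- [AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- [ACF02] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning, 2002.
- [BST+22] S. Banerjee, S. Sinclair, M. Tambe, L. Xu, C. L. Yu. Artificial replay: a meta-algorithm for harnessing historical data in bandits. Preprint, 2022.
- [BWWZ26] V. Braverman, C. Wang, L. Wang, S. Zhou. Online learning with recency: algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977.
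- [CSSV23] A. Cohen, A. Smith, M. Swanberg, P. Vasudevan. Control, confidentiality, and the right to be forgotten. CCS 2023.
- [EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- [GMS19] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Mathematics of Operations Research, 2019.
- [HSS25] Y. Hu, B. Schölkopf, A. Sanyal. Online learning and unlearning. arXiv:2505.08557.
- [HYZ25] Y. He, Z. Ye, C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA 2025.
- [ILMS24] N. Immorlica, B. Lucier, M. Mobius, J. Siderius. Online algorithms with limited data retention. FORC 2024.
- [KNS10] R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning, 2010.
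- [MPK21] A. Maiti, V. Patil, A. Khan. Multi-armed bandits with bounded arm-memory. NeurIPS 2021.
- [NA26] T. Nguyen-Tang, R. Arora. Exact unlearning in reinforcement learning. arXiv:2606.04182.
- [NT01] M. Naor, V. Teague. Anti-persistence: history independent data structures. STOC 2001.
- [SV24] J. Schneider, K. Vodrahalli. Online learning with bounded recall. ICML 2024.
- [UMR+21] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT 2021.
- [Wan23] C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML 2023.
- [YWW+26] Z. Ye, R. Wang, X. Wang, X. Liu, S. Li, M. Hajiesmaili. Unlearning offline stochastic multi-armed bandits. arXiv:2605.00638.

## A Technical Preliminaries

**Proposition A.1** (Hoeffding's maximal inequality). *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$. For $x>0$, we have $\Pr[\max_{s\le m}\sum_{k\le s}(X_k-\mu)\ge x]\le e^{-2x^2/m}$. The same holds with $\mu-X_k$ in place of $X_k-\mu$.*

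**Proposition A.2** ([GMS19]). *Let $\mathrm{kl}$ be the Bernoulli relative entropy. Suppose that two Bernoulli instances $\nu,\nu'$ differ only in arm $j$, whose means are $a$ and $a'$ respectively. Let $E$ be an event determined by the first $m$ pulls, their rewards and the algorithm's coins. Let $N_j$ count the pulls of $j$ among these $m$. Then $\mathrm{kl}(\Pr_\nu[E],\Pr_{\nu'}[E])\le\mathbb E_\nu[N_j]\,\mathrm{kl}(a,a')$.*

**Proposition A.3** ([ACF02]). *On $W$ arms whose nonzero gaps are at least $\Delta$, UCB1 has expected regret $O(W\ln(2B)/\Delta)$ over $B$ pulls.*

## B The Complete Details for Results in Section 4

### B.1 The analysis of Lemma 4.1

The claim is trivial for $N<K$. Otherwise, put $\alpha=\sqrt{K/N}\le1$ and
$$b(s)=\sqrt{\tfrac2s\max\{0,\ln(1/(\alpha^2s))\}}.$$
This function is nonincreasing. Draw each arm's rewards in advance, and let $\bar X_i(s)$ be the average of the first $s$ rewards of arm $i$. The algorithm pulls an available arm that maximizes $\bar X_i(s)+b(s)$, where $s$ is the arm's current number of pulls. Unpulled arms have index $+\infty$.

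Let $Z_i=\sup_{s\ge1}(\mu_i-\bar X_i(s)-b(s))_+$. Applying Proposition A.1 on each range $2^\ell\le s<2^{\ell+1}$ gives, for $x>0$,
$$\Pr[Z_i>x]\le\sum_{\ell\ge0}e^{-2^\ell(x+b(2^{\ell+1}))^2}\le\sum_{\ell\ge0}e^{-2^\ell x^2}\min\{1,\alpha^22^{\ell+1}\}.$$
Integrating, $\mathbb EZ_i\le\sum_\ell2^{-\ell/2}\min\{1,\alpha^22^{\ell+1}\}=O(\alpha)$.

For each pull, fix in advance a best available arm $j$. If the algorithm chooses an arm $i$ with $s\ge1$ earlier pulls, then comparing the two indices gives
$$\mu_j-\mu_i\le Z_j+\alpha+b(s)+(\bar X_i(s)-\mu_i-\alpha)_+.$$
Each pair $(i,s)$ occurs at most once. Moreover, $\sum_{s\ge1}b(s)\le\int_0^{\alpha^{-2}}b(s)\,ds=O(1/\alpha)$, and
$$\sum_{s\ge1}\mathbb E(\bar X_i(s)-\mu_i-\alpha)_+\le\int_\alpha^\infty\sum_{s\ge1}e^{-2sx^2}\,dx\le\frac1{2\alpha}.$$
First pulls cost at most $K$ in total. The expected regret is therefore $O(N\alpha+K/\alpha+K)=O(\sqrt{KN})$. ∎

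### B.2 The analysis of Algorithm 1

**Lemma B.1.** *If $\varepsilon W\ge2$, then COHORT is strongly $0$-forgetful and has expected regret $O(nB^{2/3})$.*

*Proof.* Which pulls go to which audition depends only on $n$, $W$ and $B$. After step 1, the memory holds only the audition records of present cohorts. Each record was generated from that cohort's own rewards and coins, so the algorithm is strongly $0$-forgetful.

We have $\varepsilon W/4\le g\le W/2$. Hence every epoch has at least one and at most $4/\varepsilon$ present cohorts. Let $\mu'_t$ be the largest mean in a present cohort. We first show that
$$\sum_t(\mu_t^*-\mu'_t)\le3\varepsilon n.\tag{3}$$

Pad the last cohort with dummy arms of mean $0$ if necessary. The cohort $[a,a+g-1]$ is present exactly in the epochs that lie in $[a+g-1,a+W-1]$. This interval has more than $W/2$ elements and lies in $[1,n+W]$.

For $x\in[0,1]$, let $U_x$ be the union of these intervals over the cohorts that contain a mean larger than $x$. Then $U_x$ consists of at most $2(n+W)/W\le3n/W$ maximal intervals. If $\mu'_t\le x<\mu^*_t$, then $t$ is outside $U_x$ but within distance $g-1$ of it. At most $6gn/W\le3\varepsilon n$ epochs have this property. Integrating over $x$ proves (3).

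Whenever step 3 makes a pull, every present cohort has a winner. The regret now splits into four parts.

1. Auditions use at most $2n/\varepsilon^2$ pulls.
2. Replacing the benchmark $\mu_t^*$ by $\mu'_t$ costs at most $3\varepsilon nB$, by (3).
3. By Lemma 4.1, the winner of a cohort attaining $\mu'_t$ has expected mean at least $\mu'_t-O(\varepsilon)$. Replacing $\mu'_t$ by the mean of the best present winner thus costs $O(\varepsilon nB)$.
4. Conditioned on the winners, step 3 has expected regret $O(\sqrt{B/\varepsilon})$ per epoch against the best of them.

Each part totals $O(nB^{2/3})$. ∎

### B.3 Finalizing the proof of Theorem 2

Consider restarting MOSS, with all statistics erased, every $D+1$ epochs. The run in progress at epoch $t$ began no earlier than epoch $t-D$, so it has touched only arms $i>t-W-D$. This algorithm is therefore strongly $D$-forgetful.

There are at most $n/(D+1)$ runs, each with fewer than $2W$ arms and at most $(D+1)B$ pulls. Lemma 4.1 gives regret $O(n\Delta_*B)$. If $\varepsilon W<2$, then $\Delta_*B\le\sqrt{WB}\le\sqrt2B^{2/3}$, and restarting suffices. Otherwise, use whichever of restarting and COHORT has the smaller bound.

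For the lower bound, apply Theorem 1(a) with $\delta=\frac1{16}$ and $\Delta=\frac18\min\{\Delta_*,B^{-1/3}\}$. Each summand is at least $\frac18e^{-1/4}-\frac1{16}\ge\frac1{32}$, and $\Delta^{-2}\ge\Delta B$. Hence the regret is $\Omega(n\Delta B)$. ∎

## C The Complete Details for Results in Section 5

### C.1 Algorithm 2 forgets exactly

Define the *reference experiment* for phase $p$ as follows. Give every arm an infinite tape of independent rewards. Run the rehearsal steps of phase $p$ with these tapes as the main lists. Output the prefixes that were read, for the arms that are still valid.

**Lemma C.1.** *The main lists at the end of phase $p$ have the same joint law as the output of the reference experiment for phase $p$. This also holds if the algorithm is launched with empty lists at the start of any phase up to $p$.*

*Proof.* The claim is immediate for the phase in which the algorithm is launched. Suppose that it holds for phase $p-1$. Only the main lists carry over between phases. To compute their law after phase $p$, we may therefore assume that they came from the reference experiment for phase $p-1$.

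That experiment selects each entry to read using only entries that it has already read. Conditioned on everything it read, the unread entries are thus independent rewards of their arms. We may use them, in order, as the outcomes of the rehearsal pulls in phase $p$.

Step 2 has no effect on the rehearsal. So phase $p$ reads the tapes exactly as its own reference experiment does, and step 3 keeps exactly the prefixes read. ∎

Let epoch $t$ lie in phase $p$. By Lemma C.1, the law of the memory at the start of phase $p$ depends only on the arms valid during phase $p-1$. (In the first phase, the memory starts empty.) Phase $p-1$ began no earlier than epoch $t-2P+1\ge t-D$. These arms, and all arms pulled later, have index greater than $t-W-D$. Hence REHEARSE is strongly $D$-forgetful.

### C.2 The analysis of Theorem 3

**Reduction to short executions.** Group the phases into blocks of $\lfloor W/P\rfloor$ phases. Every block except possibly the last has between $W/2$ and $W$ epochs. For each block, consider a copy of the algorithm that is launched one phase earlier and stopped when the block ends. For the first block, the copy starts with the block.

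By Lemma C.1, the copy has the same expected regret within the block as the original. There are $O(n/W)$ copies, and each arm and each epoch occurs in $O(1)$ of them. It thus suffices to prove the bound for one copy, with the sums restricted to its arms and epochs and with $1$ in place of $n/W$. A copy sees at most $3W$ arms and makes at most $2WB$ pulls.

**The good event.** Draw a *master tape* for each arm. Its $k$-th entry is the reward obtained the first time position $k$ of the main list is filled. Any later refill of that position receives an independent reward. Also draw a scratch tape for each arm and each phase.

Let $\mathcal E$ be the event that every prefix of these tapes that could be used has an average within $\sqrt{\Lambda/s}$ of the arm's mean, where $s$ is the length of the prefix. There are at most $9W^2B$ such prefixes, so $\Pr[\neg\mathcal E]\le18W^2Be^{-2\Lambda}$. The failure of $\mathcal E$ therefore contributes at most $1$ to the expected regret. Assume $\mathcal E$ from now on.

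The *ideal rehearsal* is the one that reads the master tapes in every phase. Below, $\hat\mu_i$ refers to the master tapes, and $A_r(t)$ denotes the sets that the elimination rule produces from them in epoch $t$. Whenever the ideal rehearsal reaches level $r$ in epoch $t$, its set $A_r$ equals $A_r(t)$. Let $J_{i,r}$ be the set of epochs $t$ of the copy with $i\in A_r(t)$.

**Lemma C.2.** *For $0\le r\le L$, the following hold.*

- *(a) If $i\in V_t$ and $\gamma_t(i)\le4\varepsilon_r$, then $i\in A_r(t)$.*
- *(b) If $i\in A_r(t)$, then $\gamma_t(i)\le12\varepsilon_r$.*
- *(c) $J_{i,r}$ is an interval.*
- *(d) If $J_{i,r}$ contains all $P$ epochs of a phase, the ideal rehearsal reads the first $s_r$ entries of arm $i$ in that phase.*

*Proof.* On $\mathcal E$, every estimate $\hat\mu_j(s_q)$ is within $\varepsilon_q$ of $\mu_j$.

(a) For $q<r$, we have $\gamma_t(i)\le2\varepsilon_q$, so $\hat\mu_i(s_q)\ge\mu_t^*-3\varepsilon_q$. No valid arm has an estimate above $\mu_t^*+\varepsilon_q$. Hence $i$ survives level $q$.

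(b) This is trivial for $r=0$. Otherwise, a best arm lies in $A_{r-1}(t)$ by (a). Thus $\hat\mu_i(s_{r-1})\ge\mu_t^*-5\varepsilon_{r-1}$, which gives $\gamma_t(i)\le6\varepsilon_{r-1}=12\varepsilon_r$.

(c) Put $M_q(t)=\max_{j\in V_t}\hat\mu_j(s_q)$. An arm attaining this maximum has gap at most $2\varepsilon_q$, so it lies in $A_q(t)$ by (a). Consequently,
$$i\in A_r(t)\iff i\in V_t\ \text{ and }\ M_q(t)\le\hat\mu_i(s_q)+4\varepsilon_q\ \text{ for all }q<r.$$
Let $t'<t<t''$ with $t',t''\in J_{i,r}$. Both $V_{t'}$ and $V_{t''}$ contain $i$, so $i\in V_t\subseteq V_{t'}\cup V_{t''}$. Hence $M_q(t)\le\max\{M_q(t'),M_q(t'')\}$ for every $q$, and $t\in J_{i,r}$.

(d) A phase involves fewer than $2W$ arms, and no cursor exceeds $s_L$. So fewer than $2Ws_L\le PB$ steps read an entry, and some step of the phase reads nothing. At that step, every arm of $A_r$ has cursor at least $s_r$. ∎

**Lemma C.3.** *No position of a main list is filled twice, and the actual rehearsal coincides with the ideal one.*

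*Proof.* The two rehearsals coincide up to the first refill. Suppose that this refill concerns entry $k$ of arm $i$. Then there are phases $p'<p<p''$ such that the ideal rehearsal reads this entry in $p'$ and $p''$, but not in $p$.

Let $r$ be the least level with $k\le s_r$. Entry $k$ can be read only at level $r$, so $J_{i,r}$ meets both $p'$ and $p''$. By Lemma C.2(c), it contains all of phase $p$. By Lemma C.2(d), entry $k$ is then read in phase $p$, a contradiction. ∎

**Rehearsal pulls.** By Lemma C.3, arm $i$ is pulled at most $s_r$ times at level $r$. By Lemma C.2(b), each such pull costs at most $12\varepsilon_r$. In particular, it costs nothing unless $12\varepsilon_r\ge\Delta_i$.

**Remaining pulls.** The pulls of step 2 with gap below $\theta$ cost at most $B\sum_t\omega_t$ in total. Consider any other pull of step 2, say of arm $i$ in epoch $t$ of phase $p$. By (2), there is a level $0\le r\le L$ with $2\varepsilon_r<\gamma_t(i)\le4\varepsilon_r$. Charge the pull to $(i,r)$. Note that $4\varepsilon_r\ge\Delta_i$.

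On $\mathcal E$, a best arm has index at least $\mu_t^*$. If either list of $i$ had $s_r$ or more entries, the index of $i$ would be at most $\mu_i+2\varepsilon_r<\mu_t^*$. So both lists are shorter than $s_r$, which has two consequences.

- Every such pull lengthens the scratch list, so at most $s_r$ pulls per phase are charged to $(i,r)$.
- By Lemma C.2(d), $J_{i,r}$ does not contain all of phase $p-1$. It contains $t$ by Lemma C.2(a), and it is an interval. So $p$ is one of the first two phases that meet $J_{i,r}$.

The pulls charged to $(i,r)$ therefore cost at most $2s_r\cdot4\varepsilon_r$.

**Summing up.** Apart from the term $B\sum_t\omega_t$, arm $i$ contributes at most
$$\sum_{0\le r\le L:\ 12\varepsilon_r\ge\Delta_i}20s_r\varepsilon_r\ \le\ \frac{40\Lambda}{\max\{\Delta_i/12,\ \varepsilon_L\}}=O\Big(\frac{\Lambda}{\max\{\Delta_i,\theta\}}\Big),$$
where the last step uses (2). This proves Theorem 3. ∎

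### C.3 The analysis of Theorem 4

**Upper bounds.** Consider *uniform sampling* with $s=\lceil4\Lambda/\Delta^2\rceil$. Each pull goes to the oldest valid arm with fewer than $s$ recorded rewards. If there is no such arm, it goes to the valid arm with the best recorded average, and its reward is not recorded. Records are deleted on expiry.

The sampling schedule does not depend on the rewards, so this algorithm is strongly $0$-forgetful. An unrecorded pull is suboptimal only if some valid arm's estimate is off by at least $\Delta/2$, which has probability at most $2We^{-2\Lambda}$. The expected regret is thus at most $ns+2TWe^{-2\Lambda}=O(n\Lambda/\Delta^2)$.

For (i), take the better of uniform sampling and the algorithm of Theorem 2. For (ii), apply Theorem 3, noting that $\omega_t=0$ and $\Delta_i\ge\Delta$. For (iii), take the better of uniform sampling and UCB1 restarted in every epoch (Proposition A.3).

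**Lower bounds.** For (i), put $\Delta'=\max\{\Delta,\frac14\min\{\Delta_*,B^{-1/3}\}\}$. Then $\Delta'\le\min\{\frac14,\Delta_*\}$, and every $\Delta'$-separated stream is $\Delta$-separated. In Theorem 1(a) with gap $\Delta'$ and $\delta=0$, each summand is at least $e^{-16}/8$. The regret is therefore $\Omega(n\min\{(\Delta')^{-2},\Delta'B\})=\Omega(nG)$.

For (ii), we have $\Delta\ge\Delta_*\ge B^{-1/2}$, so Theorem 1(b) gives $\Omega(n/\Delta)$.

For (iii), we have $B\ge W/\Delta^2$, so $\sum_{k<B}e^{-16\Delta^2k/W}=\Omega(W/\Delta^2)$. Theorem 1(a) with $D=0$ and $\delta=0$ gives $\Omega(n\min\{\Delta^{-2},W/\Delta\})$. ∎
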